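# On the Cost of Scaling in Plug-and-Play Regularization using Local Linear Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear denoiser that is diagonalizable with eigenvalues in $[0,1]$ is the proximal map of a convex regularizer in a weighted norm. Plug-and-play (PnP) algorithms can minimize the resulting objective once the weight, called a scaling matrix, is inserted in their updates. For kernel denoisers, the scaling can be taken to be diagonal. We show that a small window does not guarantee anything comparable, even for the average of two kernel denoisers and however the scaling is chosen. First, for each suitably normalized $q\times q$ matrix $\Theta$, we construct such an average, with a $7\times7$ window on an $8q\times8q$ image, for which noise-free inpainting turns a block $X$ of data into $\Theta X$ under every scaling. In this example, methods built from local filters need $\Omega(\sqrt n)$ passes over the $n$ pixels even to reach a constant relative error. Second, for almost every fixed-window, constant-preserving denoiser that has a scaling, all scalings and their inverses have $\Omega(n^2)$ nonzero entries. Linear circuits that apply them exactly have size $\Omega(n^{\omega/2})$, where $\omega$ is the exponent of matrix multiplication. This last bound is superlinear if $\omega>2$; size $O(n^{3/2}\log^2n)$ suffices.

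**Index Terms:** plug-and-play regularization, linear denoiser, scaled proximal map, symmetrizer, lower bound.

## I. Introduction

Many imaging problems require us to estimate an $n$-pixel image $\xi$ from measurements $b\approx A\xi$. The variational approach is to solve

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)+\rho\,\Phi(x),\tag{1}$$

where $f$ measures the misfit with $b$, $\Phi$ is a regularizer, and $\rho>0$. Proximal algorithms access $\Phi$ only through its proximal map. The plug-and-play (PnP) method puts a denoiser in the place of this map [1].

### A. Scaled Plug-and-Play Regularization

Gavaskar, Athalye and Chaudhury [2] determined when a linear denoiser $W$ is a proximal map with respect to some norm $\|x\|_H=(x^\top Hx)^{1/2}$. This happens exactly when $W$ is diagonalizable with eigenvalues in $[0,1]$. They also gave versions of PnP-FISTA and PnP-ADMM that use the *scaling matrix* $H$ and solve (1).

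### B. Motivation

The general formula for $H$ in [2] requires a full eigenbasis of $W$. Its authors point out that the resulting update may be hard to compute, whereas for kernel denoisers a diagonal $H$ is available [2, Rem. V.3]. However, $H$ is far from unique: there is a family with at least $n$ free parameters. Moreover, practical denoisers use a small window and cost only $O(n)$ operations. This suggests two questions about such local denoisers.

1. Can (1) always be solved by a few local operations, possibly approximately and without forming $H$?
2. Does a typical local denoiser in the above class have some scaling that is sparse, or otherwise cheap to apply?

### C. Contributions

Our lower bounds hold for every choice of scaling, with no assumption on its condition number.

1. In Theorem IV.1, we construct averages of two kernel denoisers for which the solution of a noise-free inpainting problem contains the product of two matrices of order $\sqrt n/8$. Any solver for (1), exact or approximate, therefore multiplies matrices to the same accuracy. Corollary IV.2 deduces a negative answer to the first question.
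2. In Theorem V.1, we prove that for almost every local, constant-preserving denoiser in the class, every scaling, its inverse, and the Hessian of its regularizer have $\Omega(n^2)$ nonzero entries.
3. In Theorem V.2, we prove that for almost every such denoiser, exact linear circuits for these matrices have size $\Omega(n^{\omega/2})$, even with unlimited preprocessing. The same holds for the least-squares reconstruction operator when $A$ is injective. Theorem V.4 gives circuits of size $O(n^{3/2}\log^2n)$ for the matrices in item 2.

The second and third results apply in particular to a positive-measure set of averages of two kernel denoisers. The bounds are asymptotic, and we have not optimized constants.

### D. Organization

Section II collects background and earlier work. Section III records basic facts about local denoisers. The explicit construction is in Section IV, and the results for generic denoisers are in Section V. We conclude in Section VI. The longer proofs are in the Appendix.

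### E. Notation

Images are $N\times N$, with $N\ge2$ and $n=N^2$. Distances between pixels are measured in the maximum norm. A matrix has *radius* $r$ if its entry $(p,p')$ vanishes whenever the pixels $p,p'$ are more than $r$ apart. For a fixed $r\ge1$, let $\mathbb L_r$ be the space of real matrices of radius $r$, and let

$$\mathbb A_r=\{W\in\mathbb L_r: W\mathbf 1=\mathbf 1\},$$

where $\mathbf 1$ is the all-ones vector. "Almost every $W$" refers to Lebesgue measure on $\mathbb A_r$. We write $\mathcal N(\cdot)$ for the null space and $e_p$ for a coordinate vector. Transposes are never conjugated.

## II. Background

### A. Scaled PnP Algorithms

For a symmetric positive definite $H$ and a closed proper convex $\Phi$, let

$$\operatorname{prox}_{\Phi,H}(y)=\arg\min_x\ \tfrac12\|x-y\|_H^2+\Phi(x).$$

If $W=\operatorname{prox}_{\Phi,H}$, we call $H$ a *scaling* of $W$ with *regularizer* $\Phi$, and we call $W$ *proximable*. A *kernel denoiser* is a matrix $D^{-1}K$, where $K$ is nonnegative and symmetric positive semidefinite, and $D=\operatorname{diag}(K\mathbf 1)$ is invertible.

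**Theorem II.1** ([2, Th. IV.3 and its proof, Cor. IV.6]). *If $W=V\Lambda V^{-1}$ with $V$ real and $\Lambda$ diagonal with entries in $[0,1]$, then $(VV^\top)^{-1}$ is a scaling of $W$. For a kernel denoiser, $D$ is a scaling.*

Scaled PnP-FISTA applies the map $y\mapsto W(y-\rho^{-1}H^{-1}\nabla f(y))$ at extrapolated points. Scaled PnP-ADMM is the iteration

$$\begin{aligned}x_{k+1}&=\operatorname{prox}_{f/\rho,H}(z_k-\nu_k/\rho),\\ z_{k+1}&=W(x_{k+1}+\nu_k/\rho),\\ \nu_{k+1}&=\nu_k+\rho(x_{k+1}-z_{k+1}).\end{aligned}\tag{2}$$

Both solve (1) under the usual hypotheses [2, Ths. V.1 and V.4].

### B. Complexity Preliminaries

A *linear circuit* is a directed acyclic graph with real edge weights and designated input and output nodes. Each non-input node computes the weighted sum of its predecessors. The *size* of a circuit is its number of edges, and $L(M)$ is the least size of a circuit computing $x\mapsto Mx$. The graph and its weights may depend on $M$ in any way. Thus, precomputed sparse factorizations and fast transforms are covered.

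The *rank* of a trilinear form over $\mathbb C$ is the least number of products of three linear forms that sum to it. Its *border rank* is the least $s$ for which it is a limit of forms of rank at most $s$. The forms of border rank at most $s$ make up an algebraic set. Let $\underline R(q)$ be the border rank of the matrix multiplication form

$$\sum_{i,j,t=1}^q\theta_{ij}\,y_{it}\,x_{jt}.$$

By Bini's theorem, $\underline R(q)\ge q^\omega$, where $\omega\ge2$ is the exponent of matrix multiplication over $\mathbb C$. See [3, Chs. 14, 15 and 20] for these facts. A recent preprint gives $\omega\le9/4$ [4].

We also use the following standard facts [3], [5].

- Projections of semialgebraic sets are semialgebraic and admit semialgebraic sections.
- A semialgebraic set of positive measure has an interior point. A semialgebraic map on an open set is $C^1$ on a dense open subset.
- A subset of a complex affine space defined by polynomial equations, logical connectives and quantifiers is constructible. If it is Zariski dense, it is dense in the usual topology.

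### C. Prior Work

Nair, Gavaskar and Chaudhury [6] proved iterate and objective convergence for the whole class in Theorem II.1, using the inner product given by an eigenbasis. For kernel denoisers and least-squares losses, later work established linear convergence [7], [8] and reconstruction by linear solvers [9]. These later results use $H=D$. We know of no earlier lower bound on the cost of the scaling.

Symmetric solutions of $GW=W^\top G$ are classical objects [10]. In non-Hermitian quantum mechanics, their positive definite counterparts are called metric operators. It is known from examples that the metric constructed for a local operator can be nonlocal; see Jones [11]. This is the closest phenomenon to ours that we know of. Our results are quantitative, cover all scalings at once, and hold for almost every local operator.

We borrow several techniques. Section IV uses the layout of a systolic array [12] and Gremban's doubling trick for removing signs [13]. Appendix A adapts the propagation and covering strategy used for discrete harmonic functions in [14]. Viewing a linear circuit as a polynomial map of its weights, as in Appendix B, is standard; see, for example, [15]. Appendix C follows the divide-and-conquer eigenvalue method of Cuppen [16].

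## III. Local Denoisers in PnP Algorithms

### A. Symmetrizers

A *symmetrizer* of $W$ is a symmetric $G$ with $GW=W^\top G$. If $Wv=\lambda v$ and $Wv'=\lambda'v'$, then $\lambda v^\top Gv'=\lambda'v^\top Gv'$. Hence

$$v^\top Gv'=0\quad\text{whenever }\lambda\ne\lambda'.\tag{3}$$

**Lemma III.1.** *Let $H$ be a scaling of an invertible $W$, with regularizer $\Phi$, and let $P=H(W^{-1}-I)$. Then $P$ is symmetric positive semidefinite, $\mathcal N(P)=\mathcal N(I-W)$, and $\Phi(x)=\Phi(0)+\frac12x^\top Px$. The matrices $H$, $P$ and $HW^{-1}$ are symmetrizers of $W$.*

*Proof.* Optimality gives $H(y-Wy)\in\partial\Phi(Wy)$, so $Px\in\partial\Phi(x)$ for all $x$. Therefore

$$(Px)^\top(y-x)\le\Phi(y)-\Phi(x)\le(Py)^\top(y-x),$$

and $\nabla\Phi(x)=Px$. Being the Hessian of a convex function, $P$ is symmetric positive semidefinite. Thus $HW^{-1}=P+H$ is symmetric, which gives $HW=W^\top H$. The other claims follow. ∎

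The next lemma lets us ignore the constraint on row sums when proving generic statements.

**Lemma III.2.** *Let $\mathcal Z$ be a proper algebraic subset of $\mathbb L_r$ that is invariant under $W\mapsto t\Delta W\Delta^{-1}$ for all $t>0$ and positive diagonal $\Delta$. Then $\mathcal Z\cap\mathbb A_r$ has measure zero in $\mathbb A_r$.*

*Proof.* Otherwise $\mathcal Z\supseteq\mathbb A_r$. By the Perron–Frobenius theorem, every matrix in $\mathbb L_r$ that is positive throughout its window equals $t\Delta W\Delta^{-1}$ for some $W\in\mathbb A_r$. Hence $\mathcal Z$ contains an open subset of $\mathbb L_r$, a contradiction. ∎

In particular, almost every $W$ is invertible and has simple eigenvalues.

### B. Averages of Two Kernel Denoisers

The filter $2W-W^2$ formed from one kernel denoiser retains the scaling $D$ [2]. We next consider the simplest way of combining two different kernel denoisers.

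**Lemma III.3.** *Let $W\in\mathbb A_r$ be nonnegative, with $W_{pp}\ge3/5$ and*

$$|W_{pp'}-W_{p'p}|\le\frac{W_{pp'}}{110(r+1)^2}\qquad(p\ne p').$$

*Then $W$ is the average of two kernel denoisers of radius $r$.*

*Proof.* Number the residue classes of pixel positions modulo $r+1$ from $0$ to $(r+1)^2-1$. Let $c_p\in[0,0.1)$ be the number of the class of $p$, divided by $10(r+1)^2$. For distinct $p,p'$ within distance $r$, put

$$Z_{pp'}=\frac{W_{pp'}-W_{p'p}}{c_p-c_{p'}},\qquad Y_{pp'}=W_{pp'}-c_pZ_{pp'}.$$

Both expressions are symmetric in $p,p'$, and $|Z_{pp'}|\le W_{pp'}/11$. Hence $K^\pm_{pp'}=Y_{pp'}\pm Z_{pp'}$ lies between $0.9W_{pp'}$ and $1.1W_{pp'}$. Set the remaining off-diagonal entries of $K^\pm$ to zero.

Choose the diagonal of $K^\pm$ so that its row sums are $D^\pm_{pp}=1/(1\pm c_p)$. The off-diagonal entries in row $p$ sum to at most $0.44<D^\pm_{pp}/2$. Thus $K^\pm$ is nonnegative, symmetric and diagonally dominant, and so is positive semidefinite.

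The average of the two denoisers $(D^\pm)^{-1}K^\pm$ has off-diagonal entries $Y_{pp'}+c_pZ_{pp'}=W_{pp'}$. The diagonals agree because all row sums are $1$. ∎

**Corollary III.4.** *Some nonempty open subset of $\mathbb A_r$ consists of proximable averages of two kernel denoisers of radius $r$.*

*Proof.* Let $\Delta_1$ be the Laplacian of a path of neighboring pixels that visits every pixel once. Its eigenvalues are simple. Let $\Delta_2$ be the Laplacian of the graph joining all pixels within distance $r$.

For small $\varepsilon>0$, the symmetric matrix $I-\Delta_1/10-\varepsilon\Delta_2$ has simple eigenvalues and is positive throughout its window. All sufficiently close matrices in $\mathbb A_r$ satisfy Lemma III.3 and have simple real eigenvalues. These lie in $[1/5,1]$ by Gershgorin's theorem, so Theorem II.1 applies. ∎

## IV. Can the Scaling Be Bypassed?

An algorithm might solve (1) without ever applying $H$. The following theorem places the difficulty in the minimizer itself.

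**Theorem IV.1.** *Let $N=8q$, and let $\Theta\in\mathbb R^{q\times q}$ have absolute row and column sums at most $1$. In $O(n)$ operations, one can construct a denoiser $W\in\mathbb A_3$, an inpainting operator $A$, and, from any $X\in\mathbb R^{q\times q}$, data $b$ with the following properties.*

1. *$W$ is the average of two kernel denoisers of radius $3$.*
2. *$W$ has a scaling with condition number at most $16$.*
3. *Let $f$ be the indicator function of $\{x:Ax=b\}$. For every scaling of $W$ and every $\rho>0$, problem (1) has the same unique minimizer $x^\star$. Its values at $q^2$ fixed missing pixels are the entries of $\Theta X$.*

*Proof.* **Construction.** Divide the image into $2\times2$ *cells* $(i,j)$, with $0\le i,j<4q$. The upper two pixels of a cell form one *slot*, and the lower two form another. We identify $\mathbb R^n$ with $\mathbb R^{n/2}\otimes\mathbb R^2$, where the first factor is indexed by slots.

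For $1\le i,j\le q$, define the following coordinate vectors of $\mathbb R^{n/2}$:

- $u_i(\ell)$, for $i\le\ell\le4q$, is the upper slot of cell $(i,\ell-i)$;
- $v_j(\ell)$, for $j\le\ell\le4q$, is the lower slot of cell $(\ell-j,j)$.

As $\ell$ varies, they trace $q$ horizontal and $q$ vertical paths. Let $S_0$ be the adjacency matrix of these $2q$ disjoint paths, plus $\frac12\sum_iu_i(i)u_i(i)^\top$. Put

$$U=\sum_{i,j=1}^q\Theta_{ij}\sum_{\ell=i+j}^{4q}u_i(\ell)v_j(\ell)^\top,\qquad S=(I+U)S_0(I-U).$$

Since $U^2=0$, the matrix $S$ is similar to $S_0$. Since $US_0U=0$, we have $S=S_0+US_0-S_0U$. The sums over $\ell$ in this commutator telescope. All paths end at $\ell=4q$, so only the terms at the crossings remain:

$$S=S_0+\sum_{i,j=1}^q\Theta_{ij}\big[u_i(i+j)\,v_j(i+j-1)^\top-u_i(i+j-1)\,v_j(i+j)^\top\big].\tag{4}$$

Call two distinct slots *adjacent* if their cells coincide or share a side. By (4), the entries of $S$ are at most $1$ in absolute value, and its off-diagonal entries join only adjacent slots.

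Let $\Delta$ be the Laplacian of this adjacency graph, which is connected and has degrees at most $9$. Then $Q=I-\Delta/36$ has eigenvalues in $[1/2,1]$ and diagonal entries at least $3/4$. With $\sigma_\pm=(1,\pm1)^\top$, $\Pi_\pm=\frac12\sigma_\pm\sigma_\pm^\top$ and $\eta=10^{-6}$, define

$$W=\tfrac12I+\tfrac12\,Q\otimes\Pi_++\eta\,S\otimes\Pi_-.$$

**Properties 1 and 2.** The matrix $W$ belongs to $\mathbb A_3$, is nonnegative, and has diagonal entries at least $11/16$. Its entries between pixels in adjacent slots are at least $1/144-\eta/2$. Only these entries can differ from their transposes, and they differ by at most $\eta/2$. Lemma III.3 gives property 1.

The space $\mathbb R^n$ is the direct sum of the $W$-invariant subspaces

$$\mathbb E=\mathbb R^{n/2}\otimes\sigma_+,\qquad\mathbb O_1=\mathbb U\otimes\sigma_-,\qquad\mathbb O_2=\big((I+U)\mathbb U^\perp\big)\otimes\sigma_-,$$

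where $\mathbb U$ is the span of all the $u_i(\ell)$. The eigenvalues of $W$ on $\mathbb E$ lie in $[3/4,1]$. Those on $\mathbb O_1\oplus\mathbb O_2$ lie within $2\eta$ of $1/2$. Hence $W$ is invertible, and $\mathcal N(I-W)=\operatorname{span}(\mathbf 1)$.

Let $V=I+U\otimes\Pi_-$, so that $V^{-1}=I-U\otimes\Pi_-$. The matrix $V^{-1}WV$ is symmetric, so $(VV^\top)^{-1}$ is a scaling by Theorem II.1. The absolute row and column sums of $U$ are at most $1$, which gives $\|U\|_2\le1$. Thus $\|V\|_2,\|V^{-1}\|_2\le2$, and property 2 follows.

**Separation of the spectra.** We claim that $W$ has no common eigenvalue on $\mathbb O_1$ and $\mathbb O_2$. Otherwise $S_0$ has a common eigenvalue $\lambda$ on $\mathbb U$ and $\mathbb U^\perp$.

Let $\chi_k$ be the characteristic polynomial of the path with $k$ vertices. It is monic, has integer coefficients, and has all its roots in $(-2,2)$. The recurrence $\chi_{k+1}(t)=t\chi_k(t)-\chi_{k-1}(t)$ gives

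$$\chi_k(t)^2-t\chi_k(t)\chi_{k-1}(t)+\chi_{k-1}(t)^2=1.$$

On $\mathbb U^\perp$, the matrix $S_0$ is the adjacency matrix of a union of paths and isolated vertices. So $\lambda$ is an algebraic integer whose conjugates all lie in $(-2,2)$. On $\mathbb U$, the blocks of $S_0$ have characteristic polynomials $\chi_k-\frac12\chi_{k-1}$. So $\chi_{k-1}(\lambda)=2\chi_k(\lambda)$ for some $k$, and

$$(5-2\lambda)\,\chi_k(\lambda)^2=1.$$

Take the product over the conjugates of $\lambda$. The first factor gives an integer greater than $1$, and the second gives an integer. This contradiction proves the claim.

Now take any scaling $H$, and let $P$ be as in Lemma III.1. By (3), the subspaces $\mathbb E,\mathbb O_1,\mathbb O_2$ are mutually orthogonal with respect to both $H$ and $P$.

**Property 3.** Let the missing pixels be those in the slots $u_i(\ell)$, and let $A$ select all the others. Put

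$$z=\sum_{j,k=1}^qX_{jk}\,v_j(3q+k),\qquad b=A(z\otimes\sigma_-),\qquad x^\star=(z+Uz)\otimes\sigma_-.$$

Then $Ax^\star=b$ and $x^\star\in\mathbb O_2$. Every feasible point is $x^\star+d$ with $d$ supported on the missing pixels. Such a $d$ lies in $\mathbb E\oplus\mathbb O_1$, and therefore

$$\Phi(x^\star+d)=\Phi(x^\star)+\tfrac12d^\top Pd.$$

The last term is positive unless $d$ is constant, in which case $d=0$. So $x^\star$ is the unique minimizer. Finally,

$$Uz=\sum_{i,k=1}^q(\Theta X)_{ik}\,u_i(3q+k).$$

Formula (4) shows that $W$ can be assembled in $O(n)$ operations, as can $A$ and $b$. ∎

Any matrix can be rescaled to meet the hypothesis on $\Theta$. A solver that returns $x^\star$ within Euclidean error $\varepsilon$ returns $\Theta X$ within Frobenius error $\varepsilon$.

The construction also gives an unconditional bound for local methods, even when they exchange global quantities such as inner products.

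**Corollary IV.2.** *Take $\Theta=I$ in Theorem IV.1. Consider a deterministic method whose output $\hat x$ at each missing pixel is a function of the observed values within distance $N/4$, and of a common list of fewer than $n/64$ real numbers that depend continuously on $b$. The method may depend on $W$ and $A$ in any way. Then, for some $X\ne0$,*

$$\|\hat x-x^\star\|_2\ge\|x^\star\|_2/\sqrt2.$$

*Proof.* The missing pixels lie in cells with first index at most $q$. The nonzero data lie in cells with first index at least $2q+1$. Hence all observed values within distance $N/4$ of a missing pixel are zero.

The list defines a continuous map from the sphere $\|X\|_F=1$ in $\mathbb R^{q^2}$ to a space of dimension less than $q^2$. By the Borsuk–Ulam theorem, it takes the same value at some $X$ and $-X$.

On the missing pixels, the outputs for these two inputs agree, whereas the two minimizers are opposite. Each minimizer has norm $\|x^\star\|_2/\sqrt2$ there. The triangle inequality completes the proof. ∎

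For example, $N/12=\sqrt n/12$ passes of radius-$3$ operators, such as $W$, $W^\top$ or the two kernel denoisers, do not suffice when combined with pixelwise operations and such a list.

**Remark IV.3.** The difficulty is not slow convergence. Start (2) at $z_1=\nu_1=0$, and put $s_k=x_{k+1}+\nu_k/\rho$. Then

$$s_{k+1}=\tfrac12s_k+\tfrac12(2\operatorname{prox}_{f/\rho,H}-I)\big((2W-I)s_k\big).$$

The constraint $Ax=b$ splits over the $H$-orthogonal subspaces $\mathbb E$ and $\mathbb O_1\oplus\mathbb O_2$, so the iterates stay in the latter. There, $2W-I$ has $H$-norm at most $4\eta$. Thus, for every scaling, the iteration contracts in $\|\cdot\|_H$ by the factor $\frac12+2\eta$. The cost lies inside the scaled data step. ◆

**Remark IV.4.** For $f(x)=\frac12\|Ax-b\|_2^2$, the objective in (1) again splits over the three subspaces, and its minimizer lies in $\mathbb O_2$. The inpainted block is then $\Theta$ times the restored data block, for every $H$ and $\rho$. ◆

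## V. Scaling Matrices of Generic Denoisers

The denoiser in Section IV is specially designed. We now show that, in exact arithmetic, similar obstructions are present almost everywhere. By Corollary III.4, the statements below about proximable denoisers apply to a set of positive measure.

**Theorem V.1.** *For almost every $W\in\mathbb A_r$, every nonzero real $G$ satisfying $GW=W^\top G$ or $WG=GW^\top$ has at least $n^2/12000$ nonzero entries. In particular, for almost every proximable $W$ and each of its scalings, this holds for $H$, $H^{-1}$, $WH^{-1}$ and $P$.*

*Proof.* See Appendix A. ∎

A matrix of radius $R$ has at most $n(2R+1)^2$ nonzero entries. Hence any cascade of filters of bounded radius that implements one of these matrices has $\Omega(\sqrt n)$ stages.

A dense matrix can nevertheless have a fast algorithm. The next theorem addresses this possibility.

**Theorem V.2.** *Let $N\ge8$ and $q=\lfloor N/8\rfloor$, and fix a real matrix $A$ with $n$ columns. For almost every $W\in\mathbb A_r$, the following holds for every real symmetrizer $G$ of $W$ with $\mathcal N(G)\subseteq\operatorname{span}(\mathbf 1)$. Let $M$ be one of*

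$$G,\qquad(A^\top A+G)^{-1},\qquad(A^\top A+G)^{-1}A^\top,$$

*where the inverse is assumed to exist in the last two cases, and $A$ is injective in the last. Then*

$$L(M)\ge\underline R(q)\ge q^\omega.$$

*Proof.* See Appendix B. ∎

Apply this with the given $A$ and with $A=0$, and use Lemma III.1. For almost every proximable $W$, every scaling, and every $\rho>0$, we obtain the bound $\Omega(n^{\omega/2})$ for:

- the matrices $H$ and $P$;
- the matrices $H^{-1}$ and $WH^{-1}$ in scaled PnP-FISTA;
- the inverse $(A^\top A+\rho H)^{-1}$ in scaled PnP-ADMM with a least-squares loss;
- the least-squares reconstruction operator $(A^\top A+\rho P)^{-1}A^\top$, if $A$ is injective.

Thus, circuits of size $n^{1+o(1)}$ for any one of these, for all proximable denoisers with a $3\times3$ window, would imply $\omega=2$.

**Remark V.3.** For an invertible kernel denoiser, $H=D$ is diagonal and

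$$(A^\top A+\rho P)^{-1}=W\big(W^\top A^\top AW+\rho(K-KW)\big)^{-1}W^\top.$$

If $K$ and an invertible $A$ have bounded radius, the matrix being inverted on the right is positive definite and has bounded radius. Nested dissection [17] then gives a circuit of size $O(n\log n)$ for the reconstruction operator. ◆

Finally, the density of a generic scaling does not force a quadratic cost.

**Theorem V.4.** *For almost every proximable $W\in\mathbb A_r$ and each of its scalings, the matrices $H$, $H^{-1}$, $WH^{-1}$ and $P$ have linear circuits of size $O(r\,n^{3/2}\log^2n)$.*

*Proof.* See Appendix C. ∎

## VI. Conclusion

The characterization in [2] covers all diagonalizable denoisers with eigenvalues in $[0,1]$, but the local implementation available for kernel denoisers does not extend to the local members of this class. It can fail, even at constant accuracy, for the average of two kernel denoisers. For almost every proximable denoiser in $\mathbb A_r$, every scaling is dense, and its exact circuit complexity lies between $\Omega(n^{\omega/2})$ and $O(n^{3/2}\log^2n)$. Closing this gap remains open.

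Our bounds concern the objective (1) induced by a scaling. They do not prevent a cheap PnP iteration from converging to a different point. Also, the kernels in Section IV are constructed for the purpose, and we do not claim that they arise from nonlocal means.

## Appendix

We use the following fact twice: every rectangle of pixels with both sides at least $2$ has a Hamiltonian cycle whose steps have length $1$ in the maximum norm. To obtain one, go down the first column and return through the remaining columns row by row. If the number of rows is odd, cover the top two rows by a zigzag.

### A. Proof of Theorem V.1

Fix a set $\Sigma$ of fewer than $n^2/12000$ matrix positions. Consider those $W\in\mathbb L_r$ for which $GW=W^\top G$ has a nonzero solution supported in $\Sigma$. This set is algebraic, since it is defined by the minors of a linear system. It has the invariance required in Lemma III.2, since $G$ can be replaced by $\Delta^{-1}G\Delta^{-1}$. The same is true of the set of its transposes.

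There are finitely many $\Sigma$. It therefore suffices to find one $W_0\in\mathbb L_1$ for which every nonzero solution has at least $n^2/12000$ nonzero entries.

Index the pixels by $\mathbb Z_n$ along a Hamiltonian cycle. Set

$$(W_0)_{j-1,j}=1,\qquad(W_0)_{jj}=d_j=\cos\frac{2\pi(j+1/4)}n,$$

with all other entries zero. The equation $GW_0=W_0^\top G$ becomes

$$G_{i,j-1}-G_{i-1,j}=(d_i-d_j)\,G_{ij}.\tag{5}$$

For all integers $i,j$,

$$d_i-d_j=-2\sin\frac{\pi(i+j+1/2)}n\,\sin\frac{\pi(i-j)}n,\tag{6}$$

and the first sine never vanishes.

Let $G\ne0$ solve (5). A zero row forces the preceding row to be zero, so no row is zero.

**A local estimate.** Suppose $G_{ij}\ne0$, and that this entry is followed in its row, cyclically, by exactly $\ell$ zeros, where $0\le\ell<n$. We claim that the square in $\mathbb Z_n^2$ with center $(i,j)$ and half-width $\ell$ contains at least $(\ell+1)^2/324$ nonzero entries.

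Let $\kappa=\lfloor(\ell+1)/9\rfloor$. Since

$$\max(1,\kappa^2)\ge(\kappa+1)^2/4\ge(\ell+1)^2/324,$$

it suffices to find $\kappa^2$ nonzero entries when $\kappa\ge1$.

Put $F_k(t)=G_{i-t,\,j+t-k}$. Induction on $t$ in (5) gives $G_{i-t,j+t}=G_{ij}$ for $0\le t\le\ell$, and $G_{i-t,j+t'}=0$ for $0\le t<t'\le\ell$. Thus $F_0$ is a nonzero constant on $\{0,\dots,\ell\}$. Also, by (5),

$$F_{k+1}(t)-F_{k+1}(t+1)=(d_{i-t}-d_{j+t-k})\,F_k(t).\tag{7}$$

The numbers $i-j-2t$, for $0\le t\le\ell$, lie in at most three intervals $(\nu n,(\nu+1)n]$ with $\nu\in\mathbb Z$. One interval contains at least $3\kappa$ of them. Discard the $\kappa$ largest in that interval. We are left with a set $\mathcal I$ of at least $2\kappa$ consecutive values of $t$ such that

$$\nu n<i-j-2t+k<(\nu+1)n\qquad(t\in\mathcal I,\ 0\le k<\kappa).$$

By (6), for each such $k$, the coefficient in (7) has a constant nonzero sign on $\mathcal I$.

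Call $t_0<\dots<t_a$ in $\mathcal I$ *alternating* for a function $F$ if the numbers $(-1)^cF(t_c)$ are all nonnegative or all nonpositive. Suppose such a sequence is alternating for $F_{k+1}$. Each difference $F_{k+1}(t_c)-F_{k+1}(t_{c+1})$ is a sum of left sides of (7), one of which has the same weak sign as the sum. Choosing one such term for each $c$ gives an alternating sequence for $F_k$ with one term fewer.

An alternating sequence for $F_0$ has at most one term. So one for $F_k$ has at most $k+1$ terms. In particular, for $k<\kappa$, the function $F_k$ has at most $\kappa$ zeros on $\mathcal I$, and hence at least $\kappa$ nonzero values. The positions $(i-t,j+t-k)$ are distinct modulo $n$ and lie in the square. This proves the claim.

**Covering.** Every row has a nonzero entry, so these squares cover $\mathbb Z_n^2$. Select a disjoint subfamily greedily, in decreasing order of half-width. The selected squares cover $\mathbb Z_n^2$ once their half-widths are tripled. If these half-widths are $\ell_1,\ell_2,\dots$, then

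$$n^2\le\sum_a(6\ell_a+1)^2\le36\sum_a(\ell_a+1)^2\le36\cdot324\cdot\#\{(i,j):G_{ij}\ne0\}.$$

Since $36\cdot324<12000$, the first assertion follows. The second follows from Lemma III.1. ∎

### B. Proof of Theorem V.2

Let $s=\underline R(q)-1$. Suppose that, for one of the three forms of $M$, a positive-measure set of $W$ admits a $G$ as in the theorem with $L(M)\le s$.

**Step 1: differentiating the circuit.** There are finitely many circuit graphs with at most $s$ edges and no superfluous isolated nodes. So a single graph works on a set of positive measure. Let $M(c)$ be the matrix it computes with edge weights $c$.

The admissible pairs $(W,c)$ form a semialgebraic set. Hence, on some nonempty open subset of $\mathbb A_r$, we can choose $c$ as a $C^1$ function of $W$.

Every input-output path through an edge $e$ splits into a path ending at its tail and a path starting at its head. Therefore $\partial M/\partial c_e$ has rank at most one. In the three cases, $G$ is recovered as

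$$M,\qquad M^{-1}-A^\top A,\qquad\big(MA(A^\top A)^{-1}\big)^{-1}-A^\top A.$$

So $R_e=\partial G/\partial c_e$ also has rank at most one. Differentiating $GW=W^\top G$, we see that every $W$ in the open set has the following property.

> (∗) There are a symmetrizer $G$ of $W$ with $\mathcal N(G)\subseteq\operatorname{span}(\mathbf 1)$, and matrices $R_1,\dots,R_s$ of rank at most one, with this property: for every $E$ of radius $r$ with $E\mathbf 1=0$, some $\dot G\in\operatorname{span}(R_1,\dots,R_s)$ satisfies
> $$\dot GW-W^\top\dot G=E^\top G-GE.\tag{8}$$

Read over $\mathbb C$, property (∗) defines a constructible subset of the complexification of $\mathbb A_r$. This subset contains a real open set, so it is Zariski dense, and hence dense. Consequently, every $W_0\in\mathbb A_r$ is a limit of complex matrices with property (∗). We construct a $W_0$ for which this is impossible.

**Step 2: a family of tridiagonal matrices.** Let $m=\lfloor N/2\rfloor\ge4q$. Take $\alpha=(\alpha_1,\dots,\alpha_{m-1})$ with distinct real entries below $\alpha_0=1$. Let $\pi_0,\dots,\pi_{m-1}$ be the monic orthogonal polynomials for the counting measure on $\{\alpha_0,\dots,\alpha_{m-1}\}$. Their zeros lie strictly between the extreme nodes. For $1\le j\le m$ and $0\le k<m$, define

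$$V(\alpha)_{jk}=\frac{\pi_{j-1}(\alpha_k)}{\pi_{j-1}(1)},\qquad J(\alpha)=V(\alpha)\operatorname{diag}(1,\alpha)V(\alpha)^{-1}.$$

By orthogonality, $VV^\top$ is diagonal and $J$ is tridiagonal. Column $0$ of $V$ is $\mathbf 1$, so $J\mathbf 1=\mathbf 1$.

The entries of $V$ are rational functions of $\alpha$, and permuting $\alpha$ permutes the corresponding columns. No entry of $V$ or $V^{-1}$ vanishes identically, because column $k$ of $V$ has no zero when $\alpha_k$ is the smallest node.

Call $\alpha$ *regular* if its entries are distinct and below $1$, and neither $V(\alpha)$ nor its inverse has a zero entry. The regular vectors form a nonempty open set that is invariant under permutations.

**Step 3: a trilinear form of large border rank.** A *selection* is a set of pairs $(i,k)$ consisting of $q$ values of $i\in\{1,\dots,m\}$, each paired with $q$ values of $k\in\{1,\dots,m-1\}$. Given selections $\mathcal K,\mathcal L$ and regular vectors $\alpha^1,\dots,\alpha^m,\beta^1,\dots,\beta^m$, put

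$$T=\sum_{(i,k)\in\mathcal K}\ \sum_{(j,l)\in\mathcal L}\frac{[V(\alpha^i)^{-1}]_{kj}\,V(\beta^j)_{il}}{\alpha^i_k-\beta^j_l}\ \theta_{ij}\,y_{ik}\,x_{jl}.\tag{9}$$

We claim that $T$ has border rank greater than $s$ for almost all choices of these vectors.

Fix a regular $\gamma$. Write the selected indices as $k(i,t)$ and $l(j,t)$, with $1\le t\le q$. For small $\delta>0$, choose $\alpha^i$ to be a permutation of $\gamma+\delta\mathbf 1$, and $\beta^j$ a permutation of $\gamma$, such that

$$\alpha^i_{k(i,t)}=\gamma_t+\delta,\qquad\beta^j_{l(j,t)}=\gamma_t.$$

As $\delta\to0$,

$$\delta T\longrightarrow\sum_{i,j,t}\theta_{ij}\,\big(V(\gamma)_{it}\,y_{i,k(i,t)}\big)\,\big([V(\gamma)^{-1}]_{tj}\,x_{j,l(j,t)}\big).$$

Up to an invertible rescaling of the variables, the limit is the $q\times q$ matrix multiplication form. So $T$ has border rank greater than $s$ for some parameter value. The forms of border rank at most $s$ make up an algebraic set, and $T$ is rational in the parameters. This proves the claim.

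There are finitely many selections. We can therefore fix vectors for which the claim holds for all $\mathcal K,\mathcal L$, and also with the $\alpha$'s and $\beta$'s exchanged. We may further require all their $2m(m-1)$ entries to be distinct.

**Step 4: the matrix $W_0$.** For $1\le i,j\le m$, consider the pixels

$$p(i,j)=(i+j,\ i-j+m),\qquad p'(i,j)=(i+j-1,\ i-j+m)$$

of $\{1,\dots,N\}^2$. These are all distinct, since each family is injectively indexed and the two families differ in the parity of the coordinate sum.

Let $W_0$ act as $J(\alpha^i)$ on the chain $p(i,1),\dots,p(i,m)$, as $J(\beta^j)$ on the chain $p'(1,j),\dots,p'(m,j)$, and as the identity elsewhere. Consecutive pixels in each chain are at distance $1$, so $W_0\in\mathbb A_1\subseteq\mathbb A_r$. The directions

$$E_{ij}=e_{p(i,j)}\big(e_{p'(i,j)}-e_{p(i,j)}\big)^\top$$

have radius $1$ and zero row sums.

**Step 5: passing to the limit.** Take a sequence of matrices $W\to W_0$ with property (∗). We suppress the sequence index.

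The eigenvalues $\alpha^i_k$ and $\beta^j_l$ of $W_0$ are simple. They continue to simple eigenvalues $\lambda_\mu\ne1$ of $W$. We choose right and left eigenvectors $v_\mu,w_\mu$, with $w_\mu^\top v_\mu=1$, that converge to the corresponding columns of $V$ and rows of $V^{-1}$, extended by zero.

Since $W^\top Gv_\mu=\lambda_\mu Gv_\mu$, we have $Gv_\mu=h_\mu w_\mu$ for some scalar $h_\mu$. It is nonzero because $v_\mu\notin\operatorname{span}(\mathbf 1)$. We have no control over the sizes of the $h_\mu$, so we choose the selections according to them.

Pass to a subsequence on which the ordering of the $|h_\mu|$ is fixed. Compare their medians over the $\alpha$-eigenvalues and the $\beta$-eigenvalues. After exchanging the two families if necessary, together with $p$ and $p'$ in $E_{ij}$, we can mark at least half of each family so that

$$|h_\zeta|\le|h_\mu|\quad\text{for all marked $\alpha$-indices $\mu$ and marked $\beta$-indices $\zeta$}.$$

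In each family, at least $q$ chains carry at least $q$ marked indices each. Otherwise the number of marked indices would be at most $2m(q-1)<m(m-1)/2$. So the marked indices contain selections $\mathcal K$ and $\mathcal L$.

For $\mu\in\mathcal K$ and $\zeta\in\mathcal L$, multiply (8) by $v_\mu^\top$ on the left and by $v_\zeta$ on the right. This gives

$$\frac{v_\mu^\top\dot Gv_\zeta}{h_\mu}=\frac{w_\mu^\top Ev_\zeta-(h_\zeta/h_\mu)\,w_\zeta^\top Ev_\mu}{\lambda_\mu-\lambda_\zeta}.\tag{10}$$

As a matrix indexed by $(\mu,\zeta)$, the left side lies in the span of the $s$ matrices $[v_\mu^\top R_ev_\zeta/h_\mu]$. These have rank at most one and do not depend on $E$. Hence the trilinear form whose $\theta_{ij}$-slice is (10) with $E=E_{ij}$ has rank at most $s$.

In the limit, $w_\zeta$ and $v_\zeta$ vanish at all pixels $p(i,j)$. So $w_\zeta^\top E_{ij}\to0$, while $h_\zeta/h_\mu$ stays bounded. The limit of $w_\mu^\top E_{ij}v_\zeta$ is zero unless $\mu=(i,k)$ and $\zeta=(j,l)$ for some $k,l$. In that case it equals $[V(\alpha^i)^{-1}]_{kj}V(\beta^j)_{il}$.

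These trilinear forms therefore converge to (9), which thus has border rank at most $s$. This contradicts Step 3. ∎

### C. Proof of Theorem V.4

Split the image recursively into four nearly equal rectangles, stopping when a side is less than $4$. For a rectangle $R$, let $W_R$ be the corresponding principal submatrix.

For almost every $W$, each $W_R$ has simple eigenvalues and shares none with any of its four children. This follows from Lemma III.2, applied to each discriminant and each resultant. A diagonal matrix shows that the discriminant is not identically zero. For the resultant, take the cyclic shift along a Hamiltonian cycle of $R$. It is invertible, whereas its proper principal submatrices are nilpotent.

Let $R$ have sides at most $\ell$, and let $W'$ be the block diagonal matrix formed from its four children. Over $\mathbb C$, write $W_R=V\Lambda V^{-1}$ and $W'=V'\Lambda'V'^{-1}$, with $V'$ block diagonal. The matrix $C=V'^{-1}V$ satisfies

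$$C\Lambda-\Lambda'C=V'^{-1}(W_R-W')V.$$

The right side has rank $O(r\ell)$, since $W_R-W'$ has $O(r\ell)$ nonzero rows. Thus $C$ is a sum of $O(r\ell)$ copies of the Cauchy matrix $[1/(\lambda_l-\lambda'_k)]_{k,l}$, each multiplied on both sides by diagonal matrices. The same argument, with the two matrices exchanged, applies to $C^{-1}$.

A Cauchy matrix of order $t$ has a complex linear circuit of size $O(t\log^2t)$ [18]. Since $V=V'C$ and $V^{-1}=C^{-1}V'^{-1}$, the size $F(\ell)$ needed for $V$ and $V^{-1}$ satisfies

$$F(\ell)\le4F(\lceil\ell/2\rceil)+O(r\ell^3\log^2\ell).$$

Hence $F(N)=O(rN^3\log^2N)$.

For the full image, (3) shows that every symmetrizer equals $V^{-\top}\operatorname{diag}(h)V^{-1}$ for some $h$. If it is invertible, its inverse is $V\operatorname{diag}(h)^{-1}V^\top$. Transposes are computed by reversing edges, and a complex edge is simulated by four real ones. By Lemma III.1, this covers $H$, $P$, $H^{-1}$ and $WH^{-1}=(HW^{-1})^{-1}$. ∎
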